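# Delay-Independent Consensus of Identical Linear Agents subject to Slowly Varying Communication Delays: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback linearization turns a spacecraft formation into a network of identical scalar loops, each driven by a weighted average of delayed neighbor outputs. For stable, strictly proper rational loops $G$ with $G(0)=1$, this paper determines which ones tolerate slowly varying delays of arbitrary bounded size. If some cascade $G^n$ has a monotone step response, then consensus is reached on every fixed rooted digraph, for all bounded delays whose rates lie below a constant depending only on $G$. Otherwise, delays that are arbitrarily small and arbitrarily slow make some directed ring diverge exponentially. Arbitrarily small and slow variation about a long enough latency then makes even two agents diverge. The criterion is equivalent to a strict small-gain test on every vertical line to the right of the poles, including the limiting line. For proportional coupling with local damping, the threshold is exactly critical damping, although any damping ratio above $1/\sqrt2$ tolerates all constant delays.

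## Introduction

Spacecraft that align their attitudes over a network receive each other's states late. The lag differs between links and drifts with time. A designer would like a test on the control loop of one spacecraft that guarantees consensus whatever the graph and the delays may be.

For constant delays such a test is known. If the local loop $G$ is stable, $G(0)=1$, and $|G(\mathrm j\omega)|<1$ for $\omega\ne0$, then consensus is independent of the delays; see Lee and Spong [1] and Münz, Papachristodoulou and Allgöwer [2]. For time-varying delays, particular designs are known to work. First-order averaging tolerates all bounded delays [3, 4]. Rigid bodies and Lagrangian systems synchronize on undirected graphs if the damping is large compared with the delay bound [5, 6], and on directed graphs under specially constructed controllers [7]. Input-output methods [8] give sufficient conditions that depend on the whole interconnection. In the other direction, second-order relative feedback loses stability on long directed rings even without delay [9], and oscillatory agreement trajectories are fragile to small constant delays [10].

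Nair and Subbarao [11] posed the attitude problem for directed graphs, instantaneous self-feedback, and asymmetric delays with bounds on size and rate. They sought criteria in the time domain and in the frequency domain. Their formulation raises the question of what replaces the test of [1, 2] when the delays drift.

This paper answers that question for identical single-input single-output loops that are rational, stable, strictly proper and of unit static gain, on fixed graphs with normalized weights. One might expect the constant-delay test to survive when the drift is small and slow enough. It does not. The exact condition is that some finite cascade of copies of $G$ have a monotone step response. Under this condition, one rate bound works for all rooted graphs and all delay bounds (Theorem 1). Without it, no positive bounds on the size and rate of the variation work for all rings, or for two agents at all latencies (Theorem 2). To our knowledge, no necessary and sufficient condition was previously known for this problem.

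The frequency-domain form of the condition is a strict version of the ridge property of Linnik and Ostrovskii [12]. Its equivalence with positivity of a convolution power (Lemma 1) is an analogue of a theorem of De Angelis on powers of polynomials [13]; see also [14]. The saddle-point method used for that lemma comes from this literature.

## Problem Formulation

### Attitude Dynamics and Feedback Linearization

Let $\boldsymbol\sigma_i\in\mathbb R^3$ be the Modified Rodrigues Parameters (MRPs) of the $i$th of $N$ fully actuated spacecraft. The MRP kinematic matrix and the inertia matrix are invertible. As in [11], undelayed local feedback therefore reduces the dynamics to $\ddot{\boldsymbol\sigma}_i=\mathbf v_i$. All statements about attitudes below refer to these coordinates.

### Communication Graph and Delays

The graph is given by a row-stochastic matrix $\mathcal A=[a_{ik}]$, where $a_{ik}>0$ means that $i$ listens to $k$. It is *rooted* if information from some agent, a root, can reach every other agent. In a *directed ring*, each agent listens only to its predecessor.

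The class $\mathcal D(h,d)$ consists of the Lipschitz functions $\tau$ on $\mathbb R$ with
$$0\le\tau(t)\le h,\qquad |\dot\tau(t)|\le d\quad\text{a.e.}$$
Each link has its own delay $\tau_{ik}$, and $\tau_{ii}=0$.

### Control Law

The motivating law is
$$\mathbf v_i=-\boldsymbol\sigma_i-\gamma\dot{\boldsymbol\sigma}_i+\sum_k a_{ik}\,(\boldsymbol\sigma_k+\beta\dot{\boldsymbol\sigma}_k)(t-\tau_{ik}(t)),\qquad \gamma>0,\ \beta\ge0. \tag{1}$$
The law of [11] has $\beta=\gamma$. The three axes decouple, and with $y=\sigma+\beta\dot\sigma$ each has the form
$$\dot{\mathbf x}_i=\mathbf A\mathbf x_i+\mathbf Bu_i,\qquad y_i=\mathbf C\mathbf x_i,\qquad u_i(t)=\sum_k a_{ik}\,y_k(t-\tau_{ik}(t)). \tag{2}$$
We study (2) in any state dimension, which allows actuator lags and dynamic controllers. The standing assumptions are that $u_i,y_i$ are scalar, $\mathbf A$ is Hurwitz, and
$$G(s)=\mathbf C(s\mathbf I-\mathbf A)^{-1}\mathbf B\quad\text{satisfies}\quad G(0)=1 .$$
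Initial histories are continuous.

The formation reaches *consensus* if $y_i-y_k\to0$ for all $i,k$ and all initial histories. A solution *diverges exponentially* if
$$\limsup_{t\to\infty}\ t^{-1}\log\max_{i,k}|y_i(t)-y_k(t)|>0 .$$

## Stability Analysis

Let $g$ be the impulse response of $G$ and $g^{*n}$ that of $G^n$. The letter $G$ also denotes convolution with $g$. Put
$$(W_by)(t)=y(t-b(t)),$$
and write $S_\theta$ for $W_b$ when $b$ is the constant $\theta$. The constant $C$ may change from line to line.

Let $-\alpha<0$ be the largest real part of a pole of $G$. The criterion is the following.

**Condition (R).** For every real $\omega\ne0$,
$$|G(p+\mathrm j\omega)|<G(p)\quad\text{for all }p>-\alpha,\qquad\text{and}\qquad \lim_{p\downarrow-\alpha}\frac{|G(p+\mathrm j\omega)|}{G(p)}<1 .$$

The constant-delay test is the single case $p=0$.

Let $r$ be the largest order of a pole on $\operatorname{Re}s=-\alpha$, and let $c(\omega)=\lim_{z\downarrow0}z^rG(-\alpha+z+\mathrm j\omega)$. Only finitely many $c(\omega)$ are nonzero, and as $v\to\infty$,
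$$g(v)=w(v)\big(Q(v)+o(1)\big),\qquad w(v)=\frac{(1+v)^{r-1}e^{-\alpha v}}{(r-1)!},\qquad Q(v)=\sum_\omega c(\omega)e^{\mathrm j\omega v}. \tag{3}$$
If $|G(p+\mathrm j\omega)|\le G(p)$ for all $p>-\alpha$ and all $\omega$, then $c(0)=\max_\omega|c(\omega)|>0$, and the limit in (R) equals $|c(\omega)|/c(0)$.

### Time Domain Approach

This subsection proves sufficiency. Under (R), a signal that has passed through enough agents has been averaged with nonnegative weights, even when the delays drift.

**Lemma 1.** *The following are equivalent: (a) condition (R); (b) $g^{*n}>0$ on $(0,\infty)$ for all large $n$; (c) $g^{*n}\ge0$ for some $n\ge1$.*

*Proof.* Clearly (b) implies (c). Assume (c). Then $|G(p+\mathrm j\omega)|^n<G(p)^n$ for $\omega\neq0$ and $p>-\alpha$. So $G$ has no zero on $(-\alpha,\infty)$ and is positive there. By (3) applied to $G^n$, and almost periodicity, the nonzero trigonometric polynomial $\sum c(\omega)^ne^{\mathrm j\omega v}$ is nonnegative. For $\omega\ne0$, its product with $1-\cos(\omega v+\vartheta)$ has positive mean for every $\vartheta$. Hence $|c(\omega)|^n<c(0)^n$, and (a) holds.

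Now assume (a). We first show that $(\log G)''(p)>0$ for $p>-\alpha$. The inequality in (R) gives $(\log G)''\ge0$. Suppose that at some $p$ the first nonzero Taylor coefficient of $\log G$ beyond the linear one has order $m\ge3$, and call it $a$. Then (R) forces $a(\cos m\vartheta-\cos^m\vartheta)\le0$ for all $\vartheta$. The bracket is positive at $2\pi/m$ and negative at $\pi/m$, a contradiction.

Let $q$ be the relative degree of $G$, and put
$$\phi_p(\xi)=G\big(p+\mathrm j(p+\alpha)\xi\big)/G(p).$$
Uniformly for complex $|\xi|\le1/2$, this tends to $(1+\mathrm j\xi)^{-r}$ as $p\downarrow-\alpha$ and to $(1+\mathrm j\xi)^{-q}$ as $p\to\infty$. Therefore
$$\log\phi_p(\xi)=-\mathrm jm_p\xi-\tfrac12\varsigma_p\xi^2+O(|\xi|^3) \tag{4}$$
uniformly in $p$. Here $m_p=-(p+\alpha)G'(p)/G(p)$, and $\varsigma_p$ stays in a compact subset of $(0,\infty)$.

For real $\xi$ we also have
$$\sup_p\int|\phi_p|^2\,d\xi<\infty,\qquad \sup_{p,\ |\xi|\ge\xi_0}|\phi_p(\xi)|<1\quad\text{for each }\xi_0>0. \tag{5}$$
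By Plancherel's theorem the integral is $2\pi(p+\alpha)^{-1}G(p)^{-2}\int g^2e^{-2pt}dt$. It is bounded at both ends of the range of $p$, by (3) and by $g(t)=O(t^{q-1})$ near zero.

For the second bound, take a sequence along which $p$ and $\omega=(p+\alpha)\xi$ have finite or infinite limits. There are three cases.

- If $p\to\infty$ or $(p,\omega)\to(-\alpha,0)$, then $|\phi_p(\xi)|\le(1+o(1))(1+\xi^2)^{-1/2}$.
- If $p$ stays bounded and $|\omega|\to\infty$, then $\phi_p(\xi)\to0$.
- Otherwise $\omega$ has a finite nonzero limit, and (R) gives $\limsup|\phi_p(\xi)|<1$.

The function $-G'/G$ takes every positive value on $(-\alpha,\infty)$. Given $t>0$ and $n\ge2$, choose $p$ with $-nG'(p)/G(p)=t$. Laplace inversion gives
$$g^{*n}(t)=\frac{(p+\alpha)e^{pt}G(p)^n}{2\pi}\int\big(\phi_p(\xi)e^{\mathrm jm_p\xi}\big)^n\,d\xi .$$
By (4) and (5), the integral equals $n^{-1/2}\big(\sqrt{2\pi/\varsigma_p}+o(1)\big)$ as $n\to\infty$, uniformly in $p$. This proves (b). $\blacksquare$

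Drifting delays change the exponential decay rate of a kernel, so the next lemma does not follow from Lemma 1 by continuity alone.

**Lemma 2.** *Assume (R). For every large enough $n$ there is $d_n\in(0,1/2)$ with the following property. Let $b_1,\dots,b_n$ be $d_n$-Lipschitz, and put $\Phi_0(t)=t$ and $\Phi_k=\Phi_{k-1}-b_k\circ\Phi_{k-1}$. Then*
$$(GW_{b_1}\cdots GW_{b_n}y)(t)=\int_0^\infty\Gamma(t,v)\,y(\Phi_n(t-v))\,dv,$$
*where $0\le\Gamma(t,v)\le Ce^{-\alpha v/2}$ and $\int\Gamma(t,v)\,dv=1$. For every $L>1$, $\Gamma(t,v)\ge\delta(L)>0$ on $1\le v\le L$. The constants do not depend on $t$ or on the $b_k$.*

*Proof.* Take $n\ge2$ so large that $g^{*n}>0$ on $(0,\infty)$ and
$$c_*:=c(0)^n-\sum_{\omega\ne0}|c(\omega)|^n>0 .$$
Let $\Delta$ be the simplex $t=t_0>t_1>\dots>t_n=t-v$, with gaps $v_k=t_{k-1}-t_k$. A change of variables gives
$$\Gamma(t,v)=\int_\Delta J\prod_{k=1}^n g(\tilde v_k)\,dt_1\cdots dt_{n-1},$$
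where $\tilde v_k=\Phi_{k-1}(t_{k-1})-\Phi_{k-1}(t_k)$ and $J=\prod_k\Phi_{k-1}'(t_k)$. Given $\epsilon\le1/4$, a small $d_n$ ensures $|\Phi_k'-1|\le\epsilon$ and $|J-1|\le\epsilon$. The exponential bound follows. The integral of $\Gamma$ is one because constants are preserved.

*Large $v$.* Let $\mu$ be the measure on $\Delta$ with density $\prod w(\tilde v_k)$. Then $\Gamma=\int H\,d\mu$, where $H=J\prod(g/w)(\tilde v_k)$ is uniformly bounded. Tile $\mathbb R^{n-1}$ by cubes of side $R_1$. Call a cube good if all gaps are at least $R_2$ throughout it.

On a good cube, $\tilde v_k=v_k+\theta_k+O(\epsilon R_1)$ with constants $\theta_k$, and the density of $\mu$ varies by a factor $\exp O(\epsilon R_1+R_1/R_2)$. Expand $\prod Q(v_k+\theta_k)$ into exponentials. A term whose frequencies are not all equal oscillates in some $t_k$, so its average over the cube is $O(1/R_1)$. The other terms are constant and sum to at least $c_*$. By (3), choosing $R_1$ large, then $R_2$ large, and then $\epsilon$ small gives
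$$\int_{\rm cube}H\,d\mu\ge\tfrac12c_*\,\mu(\text{cube})\quad\text{for every good cube.}$$

The rest of $\Delta$ lies in the set $Z$ where some gap is at most $R=R_2+2R_1$. Fix an integer $M$, and suppose $v\ge2nMR$ and $\epsilon MR\le1$. Then $Z$ is covered by the sets
$$Z_{kl}=\{v_k\le R,\ v_l\ge v/n\},\qquad k\ne l .$$
For $m=1,\dots,M$, translate $Z_{kl}$ by moving length $mR$ from gap $l$ to gap $k$. The $M$ images are disjoint subsets of $\Delta$. Each translation changes $\sum\tilde v_i$ by $O(\epsilon MR)$ and shrinks no gap by more than half. It therefore lowers the density by at most a factor independent of $M$. Hence $\mu(Z)\le C\mu(\Delta)/M$. For $M$ large we obtain
$$\Gamma(t,v)\ge\tfrac14c_*\,\mu(\Delta)\qquad\text{for }v\ge\bar v:=2nMR .$$
The right side is bounded below when $v$ is bounded.

*Remaining $v$.* Since $G(p)>0$ for large $p$, the function $g$ is positive on some interval $(0,2\underline v]$ with $\underline v\le1$. Thus $\Gamma>0$ for $0<v\le\underline v$. On $[\underline v,\bar v]$, the kernel $\Gamma$ tends uniformly to $g^{*n}>0$ as $\epsilon\to0$. A final reduction of $\epsilon$ completes the proof. $\blacksquare$

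**Theorem 1.** *If $G$ satisfies (R), there is $d_*>0$, depending only on $G$, such that the following holds. For every $h$, every rooted graph and all delays in $\mathcal D(h,d_*)$, the outputs of (2) converge to a common constant $y_\infty$, and $\mathbf x_i\to-\mathbf A^{-1}\mathbf By_\infty$. Moreover,*
$$\sup_{i,\ t\ge0}|y_i(t)|\le C\max_{i,\ -h\le t\le0}|\mathbf x_i(t)|, \tag{6}$$
*where $C$ depends on $\mathbf A,\mathbf B,\mathbf C$ and $h$, but not on $N$ or the graph.*

*Proof.* Take $n$ so that Lemma 2 holds for $n$ and $n+1$, and let $d_*=\min(d_n,d_{n+1})$. Scale the initial history to have norm one, and extend $\mathbf y=(y_i)$ by zero for $t<-h$. Put
$$(\mathcal K\mathbf y)_i=\sum_ka_{ik}GW_{\tau_{ik}}y_k,\qquad \mathcal M=\tfrac12(\mathcal K^n+\mathcal K^{n+1}).$$
By variation of constants, $\mathbf y-\mathcal K\mathbf y$ vanishes before $-h$ and decays exponentially. Iteration gives
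$$\mathbf y=\mathcal M\mathbf y+\mathbf e,$$
where $\mathbf e$ has the same two properties, with constants independent of the graph.

By Lemma 2, $\mathcal M$ is the transition operator of a Markov chain $Z_m$ on (agent, time) pairs that moves backward in time. Its step lengths have uniformly exponential tails. Each step exceeds one with probability at least some $\delta_0>0$. So the expected number of visits to any unit time interval is at most $1/\delta_0$. Since $\mathbf y$ is bounded on left half-lines, every almost surely finite stopping time $\zeta$ satisfies
$$\mathbf y(Z_0)=\mathbb E\,\mathbf y(Z_\zeta)+\mathbb E\sum_{m<\zeta}\mathbf e(Z_m). \tag{7}$$
Stopping when time falls below $-h$ proves (6).

The agent component of the chain has transition matrix $\frac12\mathcal A^n(I+\mathcal A)$. The $N$th power of this matrix has a positive column at a root. By Lemma 2, there is therefore $L_0$ with the following property. For each $L>L_0$, the $N$-step transition density from any state to the root is uniformly bounded below for time lags in $[L_0,L]$.

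Start the chain at any time later than $t_*$, and stop it $N$ steps after it first falls below $t_*$. The visit bound and the exponential tails show that the first undershoot of $t_*$ has uniformly exponential tails. In particular, it is at most some $R_0$ with probability at least $1/2$. All the resulting laws of $Z_\zeta$ therefore dominate a common measure of mass $\eta>0$, supported at the root on the times
$$[t_*-R_0-L_0-1,\ t_*-R_0-L_0].$$
The mass $\eta$ is independent of $t_*$.

Let $\Omega=\limsup\max_iy_i-\liminf\min_iy_i$. Subtract (7) for two starting points and let $t_*\to\infty$. The sums of $\mathbf e$ tend to zero, and the distance of the stopped time from $t_*$ is uniformly tight. This gives $\Omega\le(1-\eta)\Omega$, so $\Omega=0$. The states converge because $\mathbf A$ is Hurwitz. $\blacksquare$

### Frequency Domain Approach

This subsection proves necessity. Fix any $h>0$ and $0<d<1/2$.

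Call $W_b$ a *warp* if $b$ is $d$-Lipschitz and $\sup b-\inf b\le h$. Every shift $S_\theta$ is a warp. A *chain* is a product
$$T=W_{b_n}G\cdots W_{b_1}G,\qquad n\ge1,$$
in which each $W_{b_k}$ is a warp. Chains are closed under products and under multiplication by shifts. Since $W_bS_\theta=S_\theta W_{b(\cdot+\theta)}$, every chain is a shift times a chain with all delays in $\mathcal D(h,d)$. A *mixture* is an average of chains with respect to a probability measure.

Let $X_p=\{f:e^{-pt}f\in L^2(\mathbb R)\}$. Its dual is $X_{-p}$ under $\langle\ell,f\rangle=\int\ell f$. The kernel of a chain is dominated by a convolution kernel that is integrable against $e^{-pt}$ for every $p>-\alpha$. So chains are bounded on these spaces $X_p$.

A chain is *periodic* if its delays have a common period $P$. Its phase average
$$\bar T=\frac1P\int_0^PS_{-\theta}TS_\theta\,d\theta$$
is a convolution. The transfer function of $\bar T$ is
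$$F_T(s)=\frac1P\int_0^Pe^{-st}(Te^{s\,\cdot})(t)\,dt,\qquad\operatorname{Re}s>-\alpha .$$
The main task is to deduce (R) from the hypothesis
$$|F_T(\mathrm j\omega)|\le1\quad\text{for every periodic chain }T\text{ and every real }\omega. \tag{H}$$

A *positive pair* on an open interval $I\subset(-\alpha,\infty)$ consists of nonzero real functions $f,\ell$ such that $f\in X_p$ and $\ell\in X_{-p}$ for all $p\in I$, and
$$\langle\ell,Tf\rangle\ge0\quad\text{for every chain }T .$$
Let $\Sigma$ be the union of the intervals that carry a positive pair. Lemma 3 gives a small-gain inequality on $\Sigma$. Lemma 4 constructs positive pairs on both sides of zero, and Lemma 5 extends them to all other $p$.

**Lemma 3.** *If $p>-\alpha$ lies in the closure of $\Sigma$, then*
$$|F_T(p+\mathrm j\omega)|\le|F_T(p)| \tag{8}$$
*for every periodic chain $T$ and every real $\omega$.*

*Proof.* Let $(f,\ell)$ be a positive pair on $I\ni p$. For each $M\ge1$, the function $\theta\mapsto\langle\ell,S_{-\theta}\bar T^Mf\rangle$ is nonnegative. Its two-sided Laplace transform is $F_T(s)^M\Psi(s)$, where $\Psi(s)=\hat f(s)\hat\ell(-s)$ and hats denote two-sided Laplace transforms. These converge absolutely for $\operatorname{Re}s\in I$, because $I$ is open. Hence
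$$|F_T(p+\mathrm j\omega)|^M\,|\Psi(p+\mathrm j\omega)|\le|F_T(p)|^M\,|\Psi(p)| .$$
The analytic function $\Psi$ is not identically zero. Taking $M$th roots and letting $M\to\infty$ proves (8) away from its zeros. Continuity gives the rest. $\blacksquare$

**Lemma 4.** *Under (H), $\Sigma$ contains $(-\kappa,0)\cup(0,\kappa)$ for some $\kappa>0$.*

*Proof. Step 1: a positive mixture.* Let $\nu(t)=\frac\epsilon2e^{-\epsilon|t|}$. Uniformly in $t$,
$$\frac{(g*\nu)(t)}{\nu(t)}=\int g(v)\,e^{\epsilon(|t|-|t-v|)}\,dv=1+O(\epsilon).$$
Fix $\epsilon$ so small that $g*\nu$ is a probability density comparable to $\nu$. Translate it to have mean zero, and let $G_+$ be convolution with the result. Then $G_+$ is a mixture of the chains $S_\theta G$. The mixture $W_bG_+$ is the transition operator of the random walk
$$Y_{m+1}=Y_m-b(Y_m)-\xi_m,$$
where the $\xi_m$ are independent with this density.

*Step 2: the pair.* Let $b_0(t)$ be $d\cdot t$ clipped to $[-h/2,h/2]$. The walk with $b=b_0$ is attracted to the origin. For small $\kappa<\min(\epsilon,\alpha)$, there is $\rho<1$ such that
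$$\mathbb E_t\,e^{\kappa|Y_1|}\le\rho e^{\kappa|t|}+C. \tag{9}$$
Its transition density is positive and continuous. Under these two conditions, the geometric ergodic theorem [15, Chapter 15] gives an invariant probability density $\ell$ with $\int e^{\kappa|t|}\ell<\infty$. It also bounds the total variation distance between $\ell$ and the law of $Y_m$ by $Ce^{\kappa|t|}\rho_1^m$, for some $\rho_1<1$. The invariance equation gives $\ell(t)\le Ce^{-\kappa|t|}$.

The walk with $b=-b_0$ is repelled from the origin. Beyond $R_0=h/(2d)$ it has independent increments of mean $h/2$, and $e^{-\kappa Y_m}$ is a supermartingale there for small $\kappa$. So from $t>R_0$ the probability of ever falling below $R_0$ is at most $e^{-\kappa(t-R_0)}$. The same holds on the left. From every point the probability of permanent escape is thus bounded below, and the walk tends almost surely to $+\infty$ or $-\infty$. Let $f(t)$ be the probability that it tends to $+\infty$ from $t$. Then
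$$f(t)\le Ce^{\kappa t},\qquad 1-f(t)\le Ce^{-\kappa t}. \tag{10}$$

We will show that $z:=\langle\ell,Tf\rangle$ lies in $[0,1]$ for every chain $T$. Then $(f,\ell)$ is a positive pair on $(0,\kappa)$, and $(1-f,\ell)$ is one on $(-\kappa,0)$.

*Step 3: a periodic drift.* For a large integer $L$, let $b_L$ have period $L$, with
$$b_L(t)=b_0(t)\ \text{ for }|t|\le L/4,\qquad b_L(t)=-b_0(t-L/2)\ \text{ for }|t-L/2|\le L/4 .$$
Put $D_L=(W_{b_L}G_+)^{2L^2}$. Call $y$ antiperiodic if $y(t+L)=-y(t)$. Let $\varphi_L$ be antiperiodic and equal to $1-2f(t-L/2)$ on $[0,L)$. We claim that, as $L\to\infty$,
$$\|D_Ly-\langle\ell,y\rangle\varphi_L\|_\infty=o(1)\,\|y\|_\infty \tag{11}$$
uniformly over bounded antiperiodic $y$.

Start the walk with drift $b_L$ at $t\in[0,L)$. With probability $1-o(1)$, none of its first $2L^2$ steps is longer than $L/8$. Inside $(L/8,7L/8)$ it is the repelled walk centered at $L/2$. From any point it leaves this interval within $CL$ steps with probability bounded below. It therefore leaves within $L^2$ steps with probability $1-o(1)$.

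By (10), at its first time outside that interval the walk is within $L/8$ of $L$ with probability $f(t-L/2)+o(1)$. It is within $L/8$ of $0$ with probability $1-f(t-L/2)+o(1)$. It then follows the attracted walk until it is $L/4$ away from that center. By (9) and Markov's inequality, this happens within $2L^2$ steps with probability at most $CL^2e^{-\kappa L/8}$. At least $L^2$ steps remain, so the total variation bound proves (11).

*Step 4: use of (H).* Given a chain $T$, keep its delays on $[-L/4,L/4]$ and extend them by reflection to have period $L$. Call the resulting chain $T_L$. By dominated convergence, $T_LS_{-L/2}\varphi_L\to1-2Tf$ boundedly and pointwise.

The operators $U_L=T_LS_{-L/2}D_L$ are uniformly bounded and preserve antiperiodicity. By (11),
$$\langle\ell,U_Ly\rangle=(1-2z)\langle\ell,y\rangle+o(1)\|y\|_\infty .$$
Take $y_L(t)=e^{\mathrm j\pi t/L}$, for which $\langle\ell,y_L\rangle\to1$. For each fixed $m$,
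$$D_LU_L^my_L=(1-2z)^m\varphi_L+o(1).$$
Multiply by $e^{-\mathrm j\pi t/L}$ and average over a period. The operator $D_LU_L^m$ is a mixture of $L$-periodic chains, so by (H) the left side has modulus at most one. By (10), the right side tends to $\frac2\pi(1-2z)^m$. Since $m$ is arbitrary, $|1-2z|\le1$. $\blacksquare$

The next lemma explains why the size of $h$ and $d$ is immaterial. However small they are, a localized variation of the delay creates an isolated eigenvalue, and its eigenfunctions lie in a whole interval of the spaces $X_p$.

**Lemma 5.** *If $p_0>-\alpha$ is nonzero and lies in the closure of $\Sigma$, then $p_0\in\Sigma$.*

*Proof. Step 1: an eigenfunction.* Lemma 3 with $T=G$ gives $|G(p_0+\mathrm j\omega)|\le|G(p_0)|$. Hence $G(p_0)\ne0$ and $(\log|G|)''(p_0)\ge0$. Put
$$K(s)=G(s)^2\cosh(s)\,e^{-\theta s}.$$
This is the transfer function of an average of two chains. Its kernel $k$ is Lipschitz, and $(\log K)''(p_0)>0$.

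For small $\epsilon>0$, choose $\theta$ so that $K(p_0-\epsilon)=K(p_0+\epsilon)=:\mu$. Then $\theta$ stays bounded as $\epsilon\to0$. By strict convexity,
$$\mu>K(p_0)=\sup_\omega|K(p_0+\mathrm j\omega)|=\|K\|_{X_{p_0}} .$$
Let $\psi(t)=e^{p_0t}/\cosh\epsilon t$, which lies in $X_{p_0}$. Then
$$\frac{(K\psi)(t)}{\mu\psi(t)}=\frac1\mu\int k(v)\,e^{-p_0v}\,\frac{\cosh\epsilon t}{\cosh\epsilon(t-v)}\,dv .$$
The ratio of hyperbolic cosines lies between $e^{-\epsilon|v|}$ and $e^{\epsilon|v|}$. Its logarithmic derivative in $t$ is at most $2\epsilon$ in modulus, and it tends to $e^{\pm\epsilon v}$ as $t\to\pm\infty$. Thus $K\psi=\mu\psi e^\eta$, where $\eta$ and $\eta'$ are uniformly $O(\epsilon)$ and $\eta(\pm\infty)=0$.

Both $\log\psi$ and $\log K\psi$ have derivative $p_0+O(\epsilon)$, and $p_0\ne0$. So the equation
$$(K\psi)(t-b(t))=\mu\psi(t)$$
defines a function $b$ with $b,b'=O(\epsilon)$ and $b(\pm\infty)=0$. Fix $\epsilon$ so small that $W_b$ is a warp. Then $W_bK\psi=\mu\psi$.

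*Step 2: localization.* For uniformly bounded $b_1,b_2$, the kernel of $(W_{b_1}-W_{b_2})K$ is at most $|b_1(t)-b_2(t)|\,m(t-v)$ in modulus. Here $e^{-pt}m\in L^1\cap L^2$ for all $p>-\alpha$. The norm of this operator on $X_p$ is therefore $O(\|b_1-b_2\|_\infty)$, and it is Hilbert–Schmidt if $b_1-b_2$ has compact support.

It follows that $W_bK-K$ is compact, so $\mu$ is an isolated eigenvalue of finite multiplicity. Replace $b$ by $\operatorname{sign}(b)\max(|b|-\delta,0)$ with $\delta>0$ small. Now $b$ has compact support, and the mixture $U=W_bK$ still has an eigenvalue $\mu'$ on $X_{p_0}$ with $|\mu'|>K(p_0)$.

Choose $\rho$ strictly between $K(p_0)$ and $|\mu'|$. Choose an open interval $I\ni p_0$ in $(-\alpha,\infty)$ on which $\|K\|_{X_p}<\rho$. For $p\in I$, the spectrum of $U$ on $X_p$ in $|\lambda|\ge\rho$ consists of finitely many eigenvalues of finite multiplicity.

Their generalized eigenvectors lie in $X_{p'}$ for *every* $p'\in I$. Indeed, such a vector $\chi$ satisfies
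$$(\lambda-K)\chi=(U-K)\chi+(\lambda-U)\chi .$$
The first term on the right has compact support. The second lies in every $X_{p'}$, by induction on the order of $\chi$. The Neumann series for $(\lambda-K)^{-1}$ converges in every $X_{p'}$, which proves the assertion.

The same argument applies to the transpose $U^\top$ on the spaces $X_{-p'}$. There $(U-K)^\top=K^\top(W_b^\top-\mathrm{Id})$, and $W_b^\top-\mathrm{Id}$ produces functions of compact support.

*Step 3: a new pair.* Pick $p_1\in I\cap\Sigma$ and a positive pair $(f,\ell)$ on a neighborhood of $p_1$. Let $\Pi$ be the spectral projection of $U$ on $X_{p_1}$ for $|\lambda|\ge\rho$. It has finite rank. It is nonzero because the eigenvector for $\mu'$ lies in $X_{p_1}$.

Take $\chi\ne0$ in the range of $\Pi^\top$. The function $\theta\mapsto\langle\chi,S_{-\theta}f\rangle$ has Laplace transform $\hat f(s)\hat\chi(-s)\not\equiv0$. So some shift $S$ has $\Pi Sf\ne0$.

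The rest of the spectrum of $U$ lies in a disc of radius less than $\rho$. Consequently, a subsequence of $U^mSf/\|U^mSf\|$ converges in $X_{p_1}$ to a real unit vector $f_1$ in the range of $\Pi$. In the same way, normalized iterates of a shift of $\ell$ under $U^\top$ give a real unit vector $\ell_1$ in the range of $\Pi^\top$.

For every chain $T$, the number $\langle\ell_1,Tf_1\rangle$ is a limit of positive multiples of numbers
$$\langle\ell,S'U^{m'}TU^mSf\rangle,$$
where $S'$ is a shift. These are nonnegative, because the operator is a finite average of chains. By Step 2, $(f_1,\ell_1)$ is a positive pair on all of $I$. $\blacksquare$

**Lemma 6.** *Hypothesis (H) implies (R).*

*Proof.* The set $\Sigma$ is open. By Lemmas 4 and 5 and connectedness, it contains $(-\alpha,0)\cup(0,\infty)$. So (8) holds for all $p>-\alpha$. With $T=G$, it shows that $G$ is positive on $(-\alpha,\infty)$ and that
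$$E_p(\omega):=G(p+\mathrm j\omega)/G(p)$$
has modulus at most one. The same holds for the limit $E_{-\alpha}(\omega)=c(\omega)/c(0)$.

It remains to exclude equality, which we do by parametric resonance. Suppose $|E_{p_*}(\omega_0)|=1$ for some $p_*\ge-\alpha$ and $\omega_0>0$. Take the largest such $\omega_0$ for this $p_*$, and choose $\theta$ with $e^{-\mathrm j\omega_0\theta}E_{p_*}(\omega_0)=1$. For large $m$, let $b(t)=m^{-1}\cos2\omega_0t$ and consider the periodic chain
$$T=\big(W_b(S_\theta G)^n\big)^m .$$

Let $T$ act on the Hilbert space with orthonormal basis $e_k=e^{(p+\mathrm jk\omega_0)t}$, $k\in\mathbb Z$. Its diagonal entries are $F_T(p+\mathrm jk\omega_0)$. After division by $e^{-p\theta}G(p)$, the factor $S_\theta G$ is a diagonal contraction with entries $e^{-\mathrm jk\omega_0\theta}E_p(k\omega_0)$.

Let $p\downarrow p_*$ and then $n\to\infty$. The $n$th power of this contraction tends strongly to the projection onto the span of $e_{-1},e_0,e_1$. If $\mathbf M$ is the compression of $W_b$ to that span at $p=p_*$, then (8) gives
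$$|(\mathbf M^m)_{11}|\le|(\mathbf M^m)_{00}| . \tag{12}$$
Put $s_0=p_*+\mathrm j\omega_0$. Since $W_be^{st}=e^{st}e^{-sb(t)}$, we have $\mathbf M=\mathbf I-\mathbf H/m+O(m^{-2})$, where
$$\mathbf He_0=0,\qquad\mathbf He_1=\tfrac12s_0e_{-1},\qquad\mathbf He_{-1}=\tfrac12\bar s_0e_1 .$$
Thus $\mathbf M^m\to e^{-\mathbf H}$ as $m\to\infty$. In the limit, (12) reads $\cosh(|s_0|/2)\le1$, a contradiction. $\blacksquare$

Two further lemmas turn a failure of (H) into divergent solutions. The first is the Berger–Wang formula for compact operators.

**Lemma 7** (Shulman and Turovskii [16]). *Let $\mathcal S$ be a norm-precompact set of compact operators on a complex Banach space, and let $\mathcal S^n$ be the set of its products of length $n$. Writing $\operatorname{spr}$ for spectral radius,*
$$\lim_{n\to\infty}\sup_{T\in\mathcal S^n}\|T\|^{1/n}=\limsup_{n\to\infty}\sup_{T\in\mathcal S^n}\operatorname{spr}(T)^{1/n}.$$

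**Lemma 8.** *Suppose (H) fails, and let $z$ be a nonconstant $C^1$ function with bounded derivative. Then there are a product $V=GW_{b_n}\cdots GW_{b_1}$ with all $b_k\in\mathcal D(h,d)$ and a time $t_*$ such that $|(Vz)'(t_*)|>3$.*

*Proof.* Suppose not. Since shifts can be moved to the left, $\|(Vz)'\|_\infty\le3$ for products with arbitrary warps.

Choose a periodic chain $T$ and a compact interval of frequencies on which $|F_T(\mathrm j\omega)|>1$ and $\omega G(\mathrm j\omega)\ne0$. Let $\chi\ne0$ be a Schwartz function whose Fourier transform is supported there. Define $\chi_M$ by dividing that transform by $\mathrm j\omega G(\mathrm j\omega)F_T(\mathrm j\omega)^M$. The quotient and its first two derivatives tend to zero uniformly, so $\|\chi_M\|_1\to0$.

For any warp $W$,
$$\chi*Wz=\chi_M*(G\bar T^MWz)' .$$
The right side is bounded by $3\|\chi_M\|_1$. Hence $\chi*Wz=0$.

Take the delay $\theta+\epsilon b(t)$, with $b$ any test function, and differentiate at $\epsilon=0$. This gives $\int\chi(-t)b(t)z'(t-\theta)\,dt=0$ for all $b$ and $\theta$. So $z'=0$, a contradiction. $\blacksquare$

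**Theorem 2.** *Suppose $G$ does not satisfy (R), and let $h,d>0$ be arbitrary.*

*(a) There are a directed ring and periodic delays in $\mathcal D(h,d)$ for which (2) has an exponentially divergent solution.*

*(b) For every sufficiently large $\Lambda$, there is $\tau$ with $\tau-\Lambda\in\mathcal D(h,d)$ for which the two-agent ring with $\tau_{12}=\tau_{21}=\tau$ has an exponentially divergent solution.*

*Proof.* We may assume $d<1/2$. By Lemma 6, (H) fails.

*(a)* Take a periodic chain $T$ and a frequency $\omega$ with $|F_T(\mathrm j\omega)|>1$. Perturb $\omega$ and replace the period $P$ by a multiple, so that $e^{\mathrm j\omega t}$ lies in the space $C_P$ of continuous $P$-periodic functions.

The operator $G$ maps bounded functions to Lipschitz functions. By the Arzelà–Ascoli theorem, the operators $W_bG$ with $P$-periodic warps form a precompact set of compact operators on $C_P$. The identity
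$$\bar T^Me^{\mathrm j\omega t}=F_T(\mathrm j\omega)^Me^{\mathrm j\omega t}$$
shows that the left side in Lemma 7 exceeds one. So some $P$-periodic chain has spectral radius greater than one.

Write this chain as $S_\theta T'$, where $T'$ has delays in $\mathcal D(h,d)$. A small change makes $\theta/P$ rational and keeps the spectral radius above one. In a suitable power, the shifts combine into a multiple of $P$, which acts trivially on $C_P$. We thus obtain a periodic chain, again called $T$, of some length $n$, with delays in $\mathcal D(h,d)$ and $\operatorname{spr}(T)>1$.

The operators $T_\lambda=e^{-\lambda t}Te^{\lambda t}$ are compact on $C_P$ and analytic for $\operatorname{Re}\lambda>-\alpha$. Their spectral radius is continuous and tends to zero as $\lambda\to+\infty$. Let $\lambda_0>0$ be the largest real number at which it equals one, and let $\mu_0$ be a unimodular eigenvalue of $T_{\lambda_0}$.

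Near $(\lambda_0,\mu_0)$, the spectral projection represents the eigenvalues as the zeros of an analytic determinant $\mathfrak d(\lambda,\mu)$. By the choice of $\lambda_0$, the function $\mathfrak d(\cdot,\mu_0)$ is not identically zero. Choose a root of unity $\mu\ne1$ close to $\mu_0$, and let $M$ be its order. Rouché's theorem gives $\lambda$ with $\operatorname{Re}\lambda>0$ and $\mathfrak d(\lambda,\mu)=0$.

Hence $Tu_1=\mu u_1$ for some nonzero $u_1\in e^{\lambda t}C_P$. Set $y_i=Gu_i$ and $u_{i+1}=W_{b_i}y_i$, repeating the delays of $T$ cyclically. Since $T^Mu_1=u_1$, these signals solve (2) on a ring of $Mn$ agents. The difference
$$y_{n+1}-y_1=(\mu-1)y_1$$
is $e^{\lambda t}$ times a nonzero periodic function. The real or the imaginary part of this solution diverges exponentially.

*(b)* Take $\mathbf x_2=-\mathbf x_1$, and write $y=y_1$ and $u=u_1$. Generate the initial history by a smooth input supported in $(-1,0)$, scaled so that $\max_{t\le0}|y'|=1$. Then
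$$y=Gu\ \text{ on }\mathbb R,\qquad u(t)=-y(t-\tau(t))\ \text{ for }t\ge0 .$$
The input $u$ is continuous if $\Lambda\ge1$. Let $t_m$ be the first time at which $|y'|=2^m$, so that $t_0\in(-1,0]$. Up to time $t_{m+1}$,
$$|y'|\le2^{m+1},\qquad|u'|\le C_02^m,\qquad|y''|\le C_02^m, \tag{13}$$
where $C_0$ is independent of $m$, $\Lambda$ and $\tau$.

Let $\mathcal F$ be the set of $C^1$ functions $z$ with $z(0)=0$, $|z'(0)|=1$, $|z'|\le2$ and $\operatorname{Lip}z'\le C_0$. It is compact under local $C^1$ convergence, and $z\mapsto(Vz)'(t_*)$ is continuous on it. So Lemma 8 holds on all of $\mathcal F$ with a *finite* list of pairs $(V,t_*)$. Let $n_0$ bound their lengths. Take $R\ge1$ larger than every $|t_*|$, to be enlarged below, and any $\Lambda\ge2R+h/d$.

Put $\tau=\Lambda$ for $t\le0$, and construct $\tau$ in stages. Stage $m$ begins at $t_m$ and is abandoned as soon as $t_{m+1}$ occurs. It runs as follows.

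1. Hold $\tau$ constant until $t_m+R$.
2. Choose $z\in\mathcal F$ with $z'(t)=2^{-m}y'(t_m+t)$ on $[-R,R]$. Take its pair $(V,t_*)$ from the list, with delays $b_1,\dots,b_n$.
3. Set $\tau(t_m+k\Lambda+t)=\Lambda+b_k(t)$ for $|t|\le R$ and $1\le k\le n$, and interpolate linearly between these windows.

The construction keeps $\tau-\Lambda$ in $\mathcal D(h,d)$.

Suppose stage $m$ lasts beyond $t_m+n\Lambda+R$. Define
$$\tilde z_k(t)=(-1)^k2^{-m}y(t_m+k\Lambda+t),\qquad z_0=z,\qquad z_k=GW_{b_k}z_{k-1}.$$
The function $\tilde z_k$ is the output of $G$ for an input that equals $W_{b_k}\tilde z_{k-1}$ on $[-R,R]$. By (13), that input is $C_0$-Lipschitz on $(-\infty,R]$. Differentiating and using induction on $k$ gives
$$|\tilde z_k'(t)-z_k'(t)|\le C_ke^{-\alpha(t+R)/2}\qquad(t\le R),$$
where $C_k$ is independent of $R$, $m$ and $\Lambda$. Fix $R$ so large that this error is below one at $(k,t)=(n,t_*)$ for every pair in the list. Then $|\tilde z_n'(t_*)|>2$, which contradicts (13).

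Therefore $t_{m+1}\le t_m+(n_0+1)\Lambda$. Solutions cannot escape in finite time, so $t_m\to\infty$ and $\tau$ is defined for all $t$. Finally, $|y'(t)|\le C(1+\sup_{v\le t}|y(v)|)$. Hence $y_1-y_2=2y$ diverges exponentially. $\blacksquare$

Lemma 1 and Theorems 1 and 2 combine into the following characterization.

**Theorem 3.** *Under the standing assumptions on (2), the following are equivalent.*

1. *$G$ satisfies (R).*
2. *$G^n$ has a nondecreasing step response for some $n\ge1$.*
3. *For some $d>0$, consensus holds on every rooted graph, for every $h$ and all delays in $\mathcal D(h,d)$.*
4. *For some $h,d>0$, consensus holds on every directed ring for all delays in $\mathcal D(h,d)$.*
5. *For some $h,d>0$ and an unbounded set of latencies $\Lambda>0$, the two-agent ring reaches consensus for every common delay in $\Lambda+\mathcal D(h,d)$.*

*Proof.* Statements 1 and 2 are equivalent by Lemma 1. Theorem 1 shows that 1 implies 3, and 3 contains 4 and 5. By Theorem 2, each of 4 and 5 implies 1. $\blacksquare$

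## Examples

For the attitude law (1),
$$G(s)=\frac{1+\beta s}{s^2+\gamma s+1}.$$

**Corollary.** *The law (1) has the properties in Theorem 3 if and only if*
$$\gamma\ge2\qquad\text{and}\qquad\beta\le\lambda_+:=\tfrac12\big(\gamma+\sqrt{\gamma^2-4}\big). \tag{14}$$

*Proof.* If $\gamma<2$, there is no real pole, so (R) fails. If $\gamma\ge2$, the denominator has roots $-\lambda_+$ and $-1/\lambda_+$. For $\beta>\lambda_+$, the zero $-1/\beta$ lies to the right of both, so (R) fails again. Under (14),
$$G(s)=\frac{\lambda_+}{s+\lambda_+}\left(\frac\beta{\lambda_+}+\frac{1-\beta/\lambda_+}{1+\lambda_+s}\right),$$
and therefore $g\ge0$. $\blacksquare$

Under (14), the variables $\sigma_i$ and $\sigma_i+\lambda_+\dot\sigma_i$ obey a first-order averaging law. Sufficiency in this special case thus also follows from the theory in [3, 4], with no rate bound. The corollary shows that no other gains can work.

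**Underdamped loops.** Take $\beta=0$ and $\sqrt2<\gamma<2$, so that the damping ratio $\gamma/2$ lies between $1/\sqrt2$ and $1$. Then $|G(\mathrm j\omega)|<1$ for $\omega\ne0$, and all constant delays are harmless [1, 2]. Nevertheless, for any $h,d>0$, some ring diverges under delays in $\mathcal D(h,d)$. By linearity, the divergent solution can start arbitrarily close to a synchronized attitude.

**The formation of [11].** The choice $\beta=\gamma$ never satisfies (14). The four-spacecraft example of [11] has $\gamma=5$ and contains a directed three-cycle. There
$$G(\mathrm j\sqrt2)=e^{-2\mathrm j\vartheta},\qquad\vartheta=\arctan\frac1{5\sqrt2}.$$
A constant delay $(2\pi/3-2\vartheta)/\sqrt2\approx1.28$ s on each link sustains an oscillation with phase differences $2\pi/3$. So the bound of about $9.63$ s reported there does not guarantee consensus. Lowering only the gain on the received velocities, from $5$ to $4.79$, satisfies (14).

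**A loop that needs $n>1$.** Let
$$G(s)=\frac{s^2+1-\epsilon(s+1)^2}{(1-\epsilon)(s+1)^3},\qquad g(t)=\frac{(t-1)^2-\epsilon}{1-\epsilon}\,e^{-t}.$$
The function $e^t(g*g)(t)/t$ is a quartic with positive leading coefficient. At $\epsilon=0$ it is positive on $[0,\infty)$, and so it stays positive for small $\epsilon>0$. Such a loop satisfies (R) although $g(1)<0$. Theorem 1 therefore covers loops that do not themselves average their inputs.

## Summary and Conclusions

For identical stable, strictly proper scalar loops of unit static gain on fixed graphs, the tolerance to slowly varying delay that holds over all rooted graphs is either infinite or zero. It is infinite exactly when some cascade of the loop has a monotone step response, or equivalently when (R) holds. The same condition decides whether two agents tolerate some fixed small, slow variation at every latency. For the attitude law (1) it reduces to (14).

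The proofs give no numerical value for $d_*$, and no estimate of the ring size or latency in Theorem 2, which may be very large. Quantifying them, and treating multivariable loops, are left open.
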